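# Horizon-Free Truncation of Intermittently Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies MDPs whose state reaches the controller only with probability $\rho$ at each step. Chen and Liew approximate such a process by truncating its tree of histories at depth $L$. Their error bound is quadratic in the horizon $1/(1-\beta)$, so the depth needed for a fixed per-step loss diverges as $\beta\to1$. We close the truncated tree with loops and prove an error bound that is linear in the horizon. The required depth is independent of the discount factor, the action gaps and the transition probabilities, and the result extends to all revealing POMDPs. This depth is doubly exponential in the number of states, and we show that every finite-state controller can need doubly exponential memory. Finally, for the average reward, we give a truncation whose error decays as $(1-\rho)^L$, and we prove that approximating the optimal value is PSPACE-complete for fixed $\rho$. The best previous upper bound was EXPTIME.

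## 1 Introduction

A Markov decision process (MDP) can be controlled optimally from its current state alone. When the state is sent over a lossy channel, the controller must sometimes act on an old observation. Chen and Liew (2023) called this model an intermittently observable MDP (IOMDP). The histories since the last reception form an infinite tree, and the central question is how much of this tree a good controller has to keep.

The truncated approximation TA($L$) of Chen and Liew keeps the layers up to $L$. Beyond layer $L$, it repeats its last action until a state arrives. Let the rewards lie in $[0,1]$, and put $H=1/(1-\beta)$. Their Theorem 8 bounds the value error at the roots by
$$H^2\,[\beta(1-\rho)]^{L+1}. \tag{1}$$
Their Theorem 14 gives a near-optimal policy at a depth that is logarithmic in $H$ and in the reciprocal of an action gap. Values are at most $H$, so (1) gives no information when $L$ is fixed and $\beta\to1$.

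Finite-window approximations for partially observable MDPs (POMDPs) rely on filter stability (Kara and Yüksel, 2022; Golowich et al., 2022). For the average reward, near-optimal finite-memory policies always exist (Chatterjee et al., 2022), but the value of a general POMDP cannot be approximated by any algorithm (Madani et al., 2003). IOMDPs belong to the more tractable class of strongly revealing POMDPs of Belly et al. (2025). In that class, Asadi et al. (2025) approximated reachability and parity values in exponential time, using a horizon that depends on the smallest transition probability. Asadi et al. (2026) then proved that approximating the average-reward value is EXPTIME-complete. For IOMDPs themselves, Avrachenkov et al. (2025) studied constrained average rewards under a recurrence assumption, and Bovy et al. (2026) proved NP-completeness of the finite-horizon problem.

Our approach changes both the truncation and its analysis. At the boundary of the tree, the controller jumps back to an earlier node. We choose this node so that, at every state, the probability mass beyond the boundary is a small *fraction* of the total. Relative errors of this kind do not accumulate with the horizon.

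Several ingredients have precedents. The stability of Markov models under relative perturbations is classical (O'Cinneide, 1993; Solan, 2003). Stopping a branch by comparison with an ancestor goes back to Karp and Miller (1969). Our doubly exponential bounds are in the spirit of those of Rackoff (1978) and Lipton (1976) for vector addition systems.

We obtain the following results.

- A looped truncation loses at most $\varepsilon H$ at a depth that is polylogarithmic in $1/\varepsilon$ and otherwise depends only on $\rho$ and the sizes of the state, action and signal sets (Theorem 6). To our knowledge, no memory bound independent of both the horizon and the transition probabilities was known for IOMDPs or revealing POMDPs.
- If dependence on the smallest transition probability is allowed, the depth is linear in $\log(1/\varepsilon)$ and singly exponential in the number of states (Theorem 6).
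- The singly and doubly exponential growth in these bounds is necessary, even for randomized finite-state controllers (Theorem 9).
- For the average reward, the rate $(1-\rho)^L$ is attained without any recurrence assumption, and value approximation is PSPACE-complete (Theorems 11 and 12).

Section 2 describes the model, and Section 3 gives three structural lemmas. Section 4 presents the looped truncation and the main theorem. Section 5 gives the lower bounds, Section 6 treats the average reward, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Statement

### 2.1 Preliminary: MDP

The state set $\mathcal S$ has $n\ge2$ elements, and the action set $\mathcal A$ is finite. Action $a$ has transition matrix $P_a$ and reward vector $r_a\in[0,1]^{\mathcal S}$. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$.

Measures on $\mathcal S$ are row vectors, $\|x\|$ is the total mass of $x$, and $\mathbf e_s$ is the unit mass at $s$. Inequalities between vectors or matrices are entrywise.

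### 2.2 Intermittently Observable MDP

Fix $\rho\in(0,1)$. In a **plain IOMDP**, the model of Chen and Liew, each state is received independently with probability $\rho$. Otherwise nothing is received.

Our main theorem allows a more general channel. Let $\mathcal Z$ be a finite set of side signals, and suppose that
$$P_a=Q_a+\sum_{z\in\mathcal Z}M_{a,z},\qquad Q_a\ge\rho P_a,\qquad M_{a,z}\ge0 .$$
Here $Q_a(i,j)$ is the probability of moving from $i$ to $j$ and receiving $j$. Likewise, $M_{a,z}(i,j)$ is the probability of moving to $j$ and receiving only $z$. Every revealing POMDP has this form for some $\rho>0$. A plain IOMDP has $|\mathcal Z|=1$ and $Q_a=\rho P_a$.

Put $m=|\mathcal A||\mathcal Z|$ and $\lambda=\beta(1-\rho)$. The initial state $s$ is known. We write $\varphi^\pi(s)$ for the expected discounted reward of a policy $\pi$, and $\varphi(s)\in[0,H]$ for the optimum over all policies.

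### 2.3 Tree Policies

The *nodes* of the tree are the signal sequences $h\in\mathcal Z^*$. A *plan* is a map $u:\mathcal Z^*\to\mathcal A$. In a plain IOMDP, a plan is an infinite word of actions. A *tree policy* $\pi=(u_s)_{s\in\mathcal S}$ starts the plan $u_s$ whenever it receives $s$.

For a plan $u$ started at $s$, define
$$x_\emptyset=\mathbf e_s,\qquad x_{hz}=\beta x_hM_{u(h),z}.$$
Then $\sum_{|h|=t}\|x_h\|\le\lambda^t$, and
$$\|x_h\|=(1-\beta)\|x_h\|+\beta\|x_hQ_{u(h)}\|+\sum_z\|x_{hz}\|. \tag{2}$$
The discounted duration of the plan, its discounted reward, and the discounted law of the next received state are
$$\tau(s,u)=\sum_h\|x_h\|,\qquad R(s,u)=\sum_hx_hr_{u(h)},\qquad K(s,u)=\beta\sum_hx_hQ_{u(h)}.$$

An optimal deterministic policy exists, and it follows some plan until the first reception. Conversely, any plan can be followed by optimal play. Hence
$$\varphi(s)=\max_uF(s,u),\qquad F(s,u):=R(s,u)+K(s,u)\varphi. \tag{3}$$
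This semi-Markov description is standard; see, for example, Ryabchenko and Mou (2025). A maximizer in (3) is called *optimal at $s$*.

For a tree policy $\pi$, let $K$, $R$ and $\tau$ have rows $K(s,u_s)$, $R(s,u_s)$ and $\tau(s,u_s)$. We have $0\le R\le\tau$ and $\tau\ge\mathbf 1$. Summing (2) gives $K\mathbf 1=\mathbf 1-(1-\beta)\tau$. Therefore $G=\sum_{k\ge0}K^k$ is finite, $\varphi^\pi=GR$, and
$$G\tau=H\mathbf 1,\qquad \varphi-\varphi^\pi=G\xi,\qquad\text{where }\ \xi:=\varphi-R-K\varphi\ge0. \tag{4}$$

## 3 Structural Results

The two factors of $H$ in (1) have different origins. One counts the occasions for a mistake. The other bounds the change in value caused by each mistake. Our first lemma shows that the accumulated change in value is only $O(nH)$. For a tree policy, define
$$D_s(j)=|\varphi(j)-\varphi(s)|,\qquad J(s)=K(s,u_s)D_s .$$

**Lemma 1.** *Every tree policy satisfies $GJ\le2nH\mathbf 1$.*

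*Proof.* See Appendix A. ∎

A *subtree* is a finite, nonempty, prefix-closed set $\mathcal T$ of nodes. Its set of *exits* is $\partial\mathcal T=\{hz:h\in\mathcal T,\ z\in\mathcal Z\}\setminus\mathcal T$. For a plan $v$ started at $s$, with vectors $x_h$, put
$$X^{\rm out}=\sum_{h\notin\mathcal T}x_h,\qquad K^{\rm out}=\beta\sum_{h\notin\mathcal T}x_hQ_{v(h)} .$$

**Lemma 2.** *Let $\pi=(v_s)$ be a tree policy. Suppose that each $v_s$ agrees on some subtree with a plan that is optimal at $s$, and that for this subtree*
$$X^{\rm out}+K^{\rm out}\le\delta\,\big(K(s,v_s)+\mathbf e_s\big). \tag{5}$$
*Then $\varphi-\varphi^\pi\le3n\delta H\mathbf 1$.*

*Proof.* See Appendix A. ∎

Condition (5) concerns every state, however unlikely. To meet it, we need a node whose vector is dominated in every coordinate by that of an ancestor. The next lemma finds one without any lower bound on the positive coordinates.

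**Lemma 3.** *Let $\ell,N(1),N(2),\dots$ be positive integers. Define*
$$T_{n+1}=1,\qquad T_k=T_{k+1}+\ell\,\big(1+nN(T_{k+1})\big)^n\quad(1\le k\le n).$$
*Let $y_0,\dots,y_{T_1}$ be nonzero nonnegative vectors on $\mathcal S$. Let $f_t:\operatorname{supp}y_t\to\operatorname{supp}y_{t-1}$ satisfy $y_t(j)\le y_{t-1}(f_t(j))$, and write $f_{t',t}=f_{t'+1}\circ\dots\circ f_t$. Suppose that, for each $\Delta\ge1$, the integer*
$$\Big\lfloor\log_2\frac{y_t(j)}{y_{t-\Delta}(f_{t-\Delta,t}(j))}\Big\rfloor \tag{6}$$
*takes at most $N(\Delta)$ values as $t$ and $j$ vary. Then $y_{t'}\le2y_t$ for some $t,t'$ with $t+\ell\le t'\le T_1$.*

*Proof.* See Appendix A. ∎

## 4 Looped Truncated Approximation

### 4.1 Repeating the Last Action

No better analysis can make the depth of TA($L$) independent of the horizon.

**Example 4.** Consider the plain IOMDP with states $0,1,\bot$ and actions $0,1$. In state $i\in\{0,1\}$, action $i$ pays 1 and leads to $1-i$. The other action pays 0 and leads to $\bot$, which is absorbing and pays nothing. Alternating the actions gives $\varphi(0)=H$.

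Suppose that all plans of a tree policy are constant from layer $L$ on. Then $L+1$ consecutive losses lead to $\bot$. The expected number of plans started outside $\bot$ is at most $(1-\rho)^{-L-1}$, and each lasts $1/\rho$ steps on average. The value is therefore at most $\rho^{-1}(1-\rho)^{-L-1}$ for every $\beta$.

Thus TA($L$) loses $(1-o(1))H$ as $\beta\to1$. The same holds for the high-order variant of Chen and Liew at any fixed total depth.

### 4.2 Closing the Tree with Loops

**Definition 5 (LTA($L$)).** A *looped plan* consists of a subtree $\mathcal T$, an action for each node of $\mathcal T$, and a proper prefix $\kappa(h)$ of each exit $h$. The controller keeps a pointer in $\mathcal T$, initially at $\emptyset$. It plays the action at the pointer and appends each side signal to the pointer. If this produces an exit $h$, the pointer jumps to $\kappa(h)$. The *depth* of the plan is $\max_{h\in\mathcal T}|h|$.

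The *looped truncated approximation* LTA($L$) is the equation
$$\hat\varphi_L(s)=\max_v\{R(s,v)+K(s,v)\hat\varphi_L\},\qquad s\in\mathcal S,$$
where $v$ ranges over the looped plans of depth at most $L$. The maximizers form the *LTA($L$) policy*.

Since $\|K(s,v)\|\le\beta$, this equation has a unique solution. The solution is the true value of the LTA($L$) policy, and it dominates the value of every policy built from such plans. The TA($L$) policy is one of these.

In a plain IOMDP, the looped plans are the words $a_0\cdots a_{i-1}(a_i\cdots a_L)^\infty$. Their coefficients $R$ and $K$ are matrix geometric series. So LTA($L$) is a linear program with $n$ variables and at most $n(L+1)|\mathcal A|^{L+1}$ constraints. This is at most $L+1$ times the number of state-action pairs of TA($L$).

We now state the main result. Let $p$ be the smallest positive entry of the matrices $Q_a$ and $M_{a,z}$.

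**Theorem 6.** *For $\varepsilon\in(0,1)$, define*
$$L_1=\frac{\ln(H/\varepsilon)}{\ln(1/\lambda)},\qquad L_2=\Big(1+\frac1\rho\ln\frac ep\Big)^n\Big(2^n+\frac1\rho\ln\frac{6n}{\rho\varepsilon}\Big),\qquad L_3=\Big(\frac2\rho\log_2\frac2\varepsilon\Big)^{(4n^3m)^{2n}}.$$
*If $L\ge\min\{L_1,L_2,L_3\}$, then*
$$0\le\varphi(s)-\hat\varphi_L(s)\le\frac{\varepsilon}{1-\beta}\qquad\text{for all }s\in\mathcal S.$$

*Proof.* See Appendix B. ∎

The threshold $L_1$ is (1) read as a policy guarantee, and is essentially implicit in the argument of Chen and Liew. The thresholds $L_2$ and $L_3$ are new. Neither involves $\beta$ or the rewards, and $L_3$ does not involve the transition probabilities either. In terms of the error, they give
$$\varphi(s)-\hat\varphi_L(s)\le\frac1{1-\beta}\min\Big\{Ce^{-cL},\ 2^{\,1-\rho L^\alpha/2}\Big\},\qquad\alpha=(4n^3m)^{-2n},$$
where $C,c>0$ depend only on $n$, $\rho$ and $p$.

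Because the depth is independent of $\beta$, we can pass to the average reward. Let $g^\pi(s)$ be the limit inferior of the expected average reward of $\pi$, and let $g(s)=\sup_\pi g^\pi(s)$.

**Corollary 7.** *If $L\ge\min\{L_2,L_3\}$, some policy $\pi$ built from looped plans of depth at most $L$ satisfies $g^\pi\ge g-\varepsilon\mathbf 1$.*

*Proof.* There are finitely many such policies, so one of them is the LTA($L$) policy along a sequence $\beta\to1$. It induces a finite Markov chain, and hence $(1-\beta)\varphi^\pi\to g^\pi$. The Abelian inequality gives $g\le\liminf_{\beta\to1}(1-\beta)\varphi$. Now apply Theorem 6. ∎

Because the depth is also independent of the transition probabilities, we obtain a uniform modulus of continuity. In particular, the continuity in $\rho$ shown by Chen and Liew holds uniformly in $\beta$ for the normalized value.

**Corollary 8.** *Consider two plain IOMDPs with the same states, actions, rewards and discount factor, whose reception probabilities are at least $\rho$. Suppose that corresponding entries of their matrices $Q_a$ and $M_{a,z}$ are within a factor $e^\eta$ of each other, where $\eta\in(0,1)$. Then their optimal values satisfy*
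$$(1-\beta)\,|\varphi(s)-\varphi'(s)|\le4n^2\eta\,\Big(\frac2\rho\log_2\frac2\eta\Big)^{(4n^3m)^{2n}} .$$

*Proof.* Take $\varepsilon=\eta$ and $L=\lceil L_3\rceil$. A looped policy of depth at most $L$ induces a chain on at most $N=n^2(L+1)$ triples (last received state, pointer, current state). Restart this chain with probability $1-\beta$ at each step. The normalized value of the policy is then its stationary mean reward.

By the Markov chain tree theorem, each stationary probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree less than $N$. The normalized values of the policy in the two models are thus within a factor $e^{2N\eta}$, so they differ by at most $2N\eta$. By Theorem 6, the normalized optimal values differ by at most $\eta+2N\eta\le4n^2\eta L_3$. ∎

## 5 Lower Bounds

The thresholds $L_2$ and $L_3$ grow quickly with $n$, so they improve on $L_1$ only for very long horizons. We show that every horizon-free guarantee must grow in this way.

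A *controller with $N$ memory states* draws its action from a distribution that depends on its memory state. It draws the next memory state from a distribution that depends on the current one, the action and the observation.

**Theorem 9.** *Fix $\rho\in(0,1)$, $\gamma>0$ and an integer $k\ge1$. In each case below there are a plain IOMDP, a discount factor and a state $s_0$ with $\varphi(s_0)\ge(\rho-\gamma)H$, such that every controller with at most $N$ memory states has value at most $\gamma H$ at $s_0$.*

1. *There are $4k+3$ states and $k+3$ actions, every positive entry of every $P_a$ is at least $1/(4k+4)$, and $N=2^k-1$.*
2. *There are $4k+9$ states and $4k+4$ actions, and $N=2^{2^k}$.*

*Proof.* See Appendix C. ∎

In a plain IOMDP, the LTA($L$) policy uses at most $n(L+1)$ memory states. Fix $\rho$ and $\varepsilon<\rho$, and consider plain IOMDPs with at most $n$ actions. By Theorems 6 and 9, the worst-case depth needed for loss $\varepsilon H$ satisfies the following bounds.

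| Transition probabilities | Lower bound | Upper bound |
|---|---|---|
| zero or at least $1/(n+1)$ | $2^{\Omega(n)}$ | $2^{O(n\log\log n)}$ |
| arbitrary | $2^{2^{\Omega(n)}}$ | $2^{2^{O(n\log n)}}$ |

## 6 Average Reward

This section concerns plain IOMDPs. Under the average reward, only a short prefix of each plan has to be optimized. The rest of the plan needs at most to keep the process inside a suitable set.

For an infinite action word $w$ started at $s$, let $\mathbf b_t=\mathbf e_sP_{w_0}\cdots P_{w_{t-1}}$, and put
$$\bar K(s,w)=\rho\sum_{t\ge1}(1-\rho)^{t-1}\mathbf b_t,\qquad \bar R(s,w)=\rho\sum_{t\ge0}(1-\rho)^t\,\mathbf b_tr_{w_t}\in[0,1]. \tag{7}$$
A plan lasts $1/\rho$ steps on average and earns $\bar R/\rho$ in expectation. By the Markov renewal-reward theorem, the average reward of a tree policy equals that of the finite chain with kernel $\bar K$ and rewards $\bar R$.

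**Definition 10 (Pessimistic truncation).** A *scheme* of depth $L\ge1$ consists of words $u_s\in\mathcal A^L$ for $s\in\mathcal S$, together with a family of disjoint subsets of $\mathcal S$ called *classes*. If $s$ lies in a class $\mathcal C$, then $u_s$ must have an infinite extension $w$ with $\bar K(s,w)$ supported in $\mathcal C$.

A scheme defines a finite MDP on $\mathcal S$ controlled by an adversary. At state $s$, keep the first $L$ terms of each series in (7), which are determined by $u_s$. The adversary assigns the missing probability $(1-\rho)^L$ to a state of its choice. If $s$ lies in a class, this state must lie in the same class. Let $g_L(s)$ be the maximum, over all schemes, of the adversary's minimum average reward from $s$.

Let $p_0$ be the smallest positive entry of the matrices $P_a$.

**Theorem 11.** *For every plain IOMDP, every state $s$ and every $L\ge1$,*
$$0\le g(s)-g_L(s)\le3n(\rho p_0)^{-n}(1-\rho)^L .$$
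*Every tree policy that extends a maximizing scheme and keeps its classes closed has average reward at least $g_L(s)$ from $s$.*

*Proof.* See Appendix D. ∎

**Theorem 12.** *Fix a rational $\rho\in(0,1)$. Given a plain IOMDP with rational data, a state $s$ and a rational $\varepsilon>0$, all in binary, one can compute $g(s)$ within $\varepsilon$ in polynomial space. It is PSPACE-hard to distinguish $g(s)=0$ from $g(s)\ge\rho$.*

*Proof.* See Appendix D. ∎

These two proofs borrow from Asadi et al. (2025, 2026). We follow them in separating recurrent behavior from reachability, in using value-preserving moves, and in deriving hardness from a safety problem. The additions here are the truncation bound and the exact complexity for plain IOMDPs.

## 7 Conclusion

Closing a truncated history tree with loops removes one factor of the horizon from the error bound of Chen and Liew. A single depth then serves all discount factors, rewards and transition probabilities. That depth is doubly exponential in the number of states, and no finite-state controller can avoid such growth. For the average reward of a plain IOMDP with fixed $\rho$, prefixes of polynomial length suffice to approximate the value, and the problem is PSPACE-complete.

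Our lower bounds address the dependence on the number of states only. We do not know whether the power of $\log(1/\varepsilon)$ in $L_3$ can be reduced to one.

## Appendix A

### A.1 Proof of Lemma 1

Let $c$ be a value taken by $\varphi$, and put $f=|\varphi-c\mathbf 1|$. We use a discrete form of Tanaka's local-time argument. By the definition of $\xi$,
$$K(\varphi-c\mathbf 1)-(\varphi-c\mathbf 1)=-\xi-R+c(1-\beta)\tau .$$
Both $R$ and $c(1-\beta)\tau$ lie between $0$ and $\tau$. Hence
$$Kf\ge|K(\varphi-c\mathbf 1)|\ge f-\xi-\tau .$$
So the vector $Kf-f+\xi+\tau$ is nonnegative. At a state $s$ with $\varphi(s)=c$ it is at least $J(s)$, because there $f(s)=0$ and $(Kf)(s)=J(s)$. Applying $G$ and using (4),
$$G\big(J\,\mathbf 1_{\{\varphi=c\}}\big)\le-f+(\varphi-\varphi^\pi)+H\mathbf 1\le2H\mathbf 1 .$$
Sum over the at most $n$ values of $c$. ∎

### A.2 Proof of Lemma 2

Fix $s$. Let $u$ be optimal at $s$ and agree with $v=v_s$ on $\mathcal T$. The two plans have the same vectors $x_h$ on $\mathcal T\cup\partial\mathcal T$. In particular, the nodes of $\mathcal T$ contribute equally to $F(s,u)$ and $F(s,v)$.

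Put $B=\sum_{h\in\partial\mathcal T}x_h\le X^{\rm out}$. By (3), the nodes outside $\mathcal T$ contribute to $F(s,u)$ the amount
$$\sum_{h\in\partial\mathcal T}\sum_jx_h(j)\,F\big(j,u(h\,\cdot)\big)\le B\varphi\le\varphi(s)\|B\|+BD_s. \tag{8}$$
Their contribution to $F(s,v)$ is at least
$$K^{\rm out}\varphi\ge\varphi(s)\|K^{\rm out}\|-K^{\rm out}D_s .$$
Summing (2) over $h\notin\mathcal T$ gives $\|B\|-\|K^{\rm out}\|=(1-\beta)\|X^{\rm out}\|$. Since $(1-\beta)\varphi(s)\le1$, we obtain
$$\xi(s)=F(s,u)-F(s,v)\le\|X^{\rm out}\|+(X^{\rm out}+K^{\rm out})D_s\le2\delta+\delta J(s).$$
The last step uses (5), $\|K(s,v)\|\le1$ and $D_s(s)=0$.

Thus $\xi\le\delta(2\tau+J)$. By (4) and Lemma 1, $G\xi\le(2+2n)\delta H\mathbf 1\le3n\delta H\mathbf 1$. ∎

### A.3 Proof of Lemma 3

The *rank* of an interval $[t',t]$ is the size of the image of $f_{t',t}$. Let $k\le n$ be the largest integer for which some interval $I=[a,a+T_k]\subseteq[0,T_1]$ has rank at least $k$. The value $k=1$ qualifies. Put $\Delta=T_{k+1}$. By maximality, every interval of length $\Delta$ in $[0,T_1]$ has rank at most $k$.

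Choose $k$ states at time $a+T_k$ with distinct images at time $a$. For $t\in I$, let $i_1(t),\dots,i_k(t)$ be their images at time $t$. These states are distinct, and each $y_t(i_c(t))$ is nonincreasing in $t$.

For $a+\Delta\le t\le a+T_k$, the image of $f_{t-\Delta,t}$ contains the $k$ states $i_c(t-\Delta)$. It therefore contains no others. Define the *type* of $t$ by recording the following for each $j\in\mathcal S$: either the fact that $y_t(j)=0$, or the index $c$ with $f_{t-\Delta,t}(j)=i_c(t-\Delta)$ together with the integer (6).

There are at most $(1+nN(\Delta))^n$ types. The number of times $a+\Delta,\ a+\Delta+\ell,\dots,a+T_k$ exceeds this bound by one. So two of them, $t<t'$, have the same type. For $j\in\operatorname{supp}y_{t'}$, with recorded index $c$,
$$y_{t'}(j)\le2\,\frac{y_t(j)}{y_{t-\Delta}(i_c(t-\Delta))}\;y_{t'-\Delta}(i_c(t'-\Delta))\le2y_t(j).\qquad∎$$

## Appendix B

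This appendix proves Theorem 6. It suffices to construct, for each threshold, a looped policy of at most that depth with loss at most $\varepsilon H$.

Fix $s$ and a plan $u$ that is optimal at $s$. Throughout, $x_h$ denotes the vectors of $u$. Each looped plan $v$ below copies the actions of $u$ on its subtree $\mathcal T$. Put $\delta=\varepsilon/(3n)$.

### B.1 The Threshold $L_1$

Let $\mathcal T$ consist of all nodes of length at most $\lfloor L_1\rfloor$, and choose the jumps arbitrarily. The exits carry mass at most $\lambda^{L_1}=\varepsilon/H$. The first inequality of (8) gives $\xi(s)\le\varepsilon$. Hence $G\xi\le\varepsilon G\tau=\varepsilon H\mathbf 1$.

### B.2 The Threshold $L_2$

Let $U_t$ be the support of $\mathbf e_s+\sum_{|h|<t}x_hQ_{u(h)}$. Since $M_{a,z}\le Q_a/\rho$, both $x_h$ and $x_hQ_{u(h)}$ are supported in $U_t$ whenever $|h|<t$.

Put $C=\rho^{-1}\ln(e/p)\ge1$, and define
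$$t_0=0,\qquad j_k=\Big\lceil Ct_k+\frac1\rho\ln\frac2{\rho\delta}\Big\rceil,\qquad t_{k+1}=j_k+2^n .$$
This recursion gives
$$t_n\le(1+C)^{n-1}\Big(2^n+1+\frac1\rho\ln\frac2{\rho\delta}\Big)\le L_2 .$$
The sets $U_{t_0}\subseteq\dots\subseteq U_{t_n}$ are nonempty. Hence $U_{t_k}=U_{t_{k+1}}=:U$ for some $k<n$.

Let $\mathcal T$ contain a node $h$ if the vectors at its prefixes of length at least $j_k$, including $h$ itself, have pairwise distinct supports. Then $\mathcal T$ contains all nodes of length at most $j_k$, and all its nodes have length less than $t_{k+1}$. Each exit $h$ has a proper prefix whose vector has the same support as $x_h$. Take this prefix as $\kappa(h)$.

By induction on the signal sequence, whenever the pointer of $v$ is at $h$, the vector of $v$ is supported in $\operatorname{supp}x_h$. So $X^{\rm out}+K^{\rm out}$ is supported in $U$. Since $j_k\ge t_k$, its total mass is at most
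$$\frac{2\lambda^{j_k}}{1-\lambda}\le\frac2\rho\,\beta^{t_k}e^{-\rho j_k}\le\delta(\beta p)^{t_k}.$$
On $U=U_{t_k}$, every coordinate of $K(s,v)+\mathbf e_s$ is at least $(\beta p)^{t_k}$. Thus (5) holds, and Lemma 2 applies.

### B.3 The Threshold $L_3$

Set
$$d=n^2m,\quad E=(4dn)^n,\quad\Lambda=\frac2\rho\log_2\frac2\varepsilon,\quad \ell_0=\Big\lceil\frac{\ln(2n^2)}\rho\Big\rceil,\quad\ell=\lceil(E\Lambda)^2\rceil .$$
Then $d\ge4$, $E\ge1024$, $\Lambda\ge2$, $\ell_0\le n\Lambda$ and $L_3=\Lambda^{E^2}$. Define $T_1,\dots,T_{n+1}$ as in Lemma 3, with
$$N(\Delta)=(\ell_0\Delta+1)^{2d}(2n\ell_0\Delta+2).$$

**Step 1: weights.** A *block node* is a node whose length is a multiple of $\ell_0$. For a block node $h$ and $\zeta\in\mathcal Z^{\ell_0}$, let $W_{h\zeta}$ be the product of the $\ell_0$ matrices $\beta M_{a,z}$ along the path from $h$ to $h\zeta$. Thus $x_{h\zeta}=x_hW_{h\zeta}$.

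Let $q_{h\zeta}$ be $n$ times the largest entry of $W_{h\zeta}$. Since $\sum_\zeta W_{h\zeta}\mathbf 1\le\lambda^{\ell_0}\mathbf 1$, we have
$$\sum_\zeta q_{h\zeta}\le n^2\lambda^{\ell_0}\le\tfrac12 .$$
For block nodes $h'\prec h$, where $\prec$ denotes a proper prefix, put $\theta(h',h)=2\prod q_{h''}$. The product is over the block nodes $h''$ with $h'\prec h''\preceq h$. For each $h'$,
$$\sum_{h:\ |h|\ge|h'|+\ell\ell_0}\theta(h',h)\le2\sum_{k\ge\ell}2^{-k}=2^{2-\ell}. \tag{9}$$
Call a block node $h$ *dominated* if it has a block prefix $h'$ with $|h|\ge|h'|+\ell\ell_0$ and $x_h\le\theta(h',h)x_{h'}$.

**Step 2: every branch has a dominated node of length at most $\ell_0T_1$.** Let $h_0,\dots,h_{T_1}$ be the first block nodes of a branch. If $x_{h_{T_1}}=0$, then $h_{T_1}$ is dominated by the root, because $T_1\ge\ell$.

Otherwise, put $y_t=x_{h_t}/(q_{h_1}\cdots q_{h_t})$. For $j\in\operatorname{supp}y_t$, let $f_t(j)$ be a state $i$ that maximizes $x_{h_{t-1}}(i)W_{h_t}(i,j)$. Then
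$$0<W_{h_t}(i,j)\le\frac{x_{h_t}(j)}{x_{h_{t-1}}(i)}\le nW_{h_t}(i,j)\le q_{h_t}, \tag{10}$$
so $y_t(j)\le y_{t-1}(f_t(j))$.

The positive entries of the matrices $\beta M_{a,z}$ take at most $d$ values. A positive entry of $W_{h_t}$ is a sum of at most $n^{\ell_0-1}$ monomials of degree $\ell_0$ in these values. Hence the ratio in (10) lies in $[\omega,n^{\ell_0}\omega]$ for some such monomial $\omega$. The same is true of $q_{h_t}$, possibly with another monomial.

Multiplying over $\Delta$ blocks, we find that the ratio in (6) is within a factor $n^{\ell_0\Delta}$ of a quotient of two monomials of degree $\ell_0\Delta$. There are at most $(\ell_0\Delta+1)^{2d}$ such quotients. Each allows at most $2\ell_0\Delta\log_2n+2$ values of (6). So (6) takes at most $N(\Delta)$ values, whatever the sizes of the transition probabilities.

Lemma 3 now gives $y_{t'}\le2y_t$ with $t'\ge t+\ell$. This says that $h_{t'}$ is dominated by $h_t$.

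**Step 3: the depth.** Since $2n^2\le2^{d-1}$,
$$1+nN(\Delta)\le2n^2(\ell_0\Delta+1)^{2d+1}\le(\ell_0\Delta+1)^{3d}.$$
The numbers $Y_k=\ell_0T_k+1$ therefore satisfy $Y_{n+1}\le2\ell_0\ell$ and $Y_k\le2\ell_0\ell\,Y_{k+1}^{3dn}$. By induction, $Y_1\le(2\ell_0\ell)^E$. Also $2\ell_0\ell\le4n\Lambda(E\Lambda)^2\le(E\Lambda)^3$. Hence
$$\ell_0T_1\le(E\Lambda)^{3E}\le\Lambda^{3E(1+\log_2E)}\le L_3 .$$
Moreover,
$$\log_2\frac{48n\,\ell_0T_1}{\rho\varepsilon}\le E+\Lambda+3E\log_2(E\Lambda)\le(E\Lambda)^2\le\ell .$$
It follows that
$$\vartheta:=\ell_0T_1\,2^{2-\ell}\le\rho\delta/4. \tag{11}$$

Let $\mathcal T$ be the set of nodes with no dominated prefix, counting the node itself as a prefix. By Step 2, its depth is less than $\ell_0T_1\le L_3$. Every exit $h$ is dominated, and we let $\kappa(h)$ be a prefix that dominates it.

**Step 4: the mass after a jump.** For $h\in\mathcal T$, consider the signal sequences that bring the pointer to $h$ with exactly $k$ jumps. Let $x_h^{(k)}$ be the sum of their vectors under $v$. We claim that $x_h^{(k)}\le\vartheta^kx_h$. For $k=0$ this is an equality.

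Suppose that the claim holds for $k$. All the matrices are nonnegative, so the mass that reaches an exit $h$ after $k$ jumps is at most $\vartheta^kx_h$. By domination and (9), jump number $k+1$ delivers at most $\vartheta^k2^{2-\ell}x_{h'}$ to each node $h'$. Moving down the tree, this mass contributes at most $\vartheta^k2^{2-\ell}x_h$ at each $h\in\mathcal T$ with $h'\preceq h$. A node of $\mathcal T$ has at most $\ell_0T_1$ prefixes, so the claim holds for $k+1$.

The sequences outside $\mathcal T$ are exactly those with at least one jump. Since $\sum_{k\ge1}\vartheta^k\le2\vartheta$ and $\sum_zM_{a,z}\le Q_a/\rho$, we obtain
$$K^{\rm out}\le2\vartheta K(s,v),\qquad X^{\rm out}\le2\vartheta\sum_{h\in\mathcal T}x_h\le2\vartheta\Big(\mathbf e_s+\frac{K(s,v)}\rho\Big).$$
Together with (11), these give (5). Lemma 2 completes the proof. ∎

## Appendix C

### C.1 From Register Machines to IOMDPs

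A *machine* has $\nu$ registers that hold nonnegative integers, with given initial values. It has one further register $o$, which always holds 0. An *instruction* acts in two stages.

- It performs tests $y\ge j$, at most one for each of the $\nu$ registers. The thresholds satisfy $1\le j\le\Theta$ for a fixed integer $\Theta$.
- It simultaneously performs one assignment $y\leftarrow y'+j$ for each of the $\nu$ registers. Here $j\ge0$, and $y'$ may be any register, including $o$.

Registers that we do not mention keep their values. A word of instructions is *safe* if all its tests succeed when it is run from the initial values.

Fix $\eta\in[0,1)$, with the convention $0^0=1$, and put $c=1/(\nu+2)$. We build a plain IOMDP. Its states are an absorbing state $\bot$ and the pairs $(y,\sigma)$, where $y$ is one of the $\nu+1$ registers and $\sigma\in\{0,1\}$. The bit $\sigma$ is redrawn uniformly at each step. The initial state is $s_0=(o,0)$. The actions are the instructions and two *guesses* of the bit.

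- Under an instruction, each assignment $y\leftarrow y'+j$ moves $y'$ to $y$ with probability $c\eta^j$. Each test $y\ge j$ moves $y$ to $\bot$ with probability $c\eta^{\Theta-j}$. The remaining probability, which is at least $c$, goes to $o$.
- A correct guess pays 1. It leads to each register $y\ne o$ with probability $c\eta^{v_0(y)}$, where $v_0(y)$ is the initial value of $y$, and to $o$ otherwise.
- A wrong guess leads to $\bot$.

There are no other rewards. Call an action word *bad* if it contains a guess or is an unsafe word of instructions.

**Lemma 13.**

1. *If an infinite safe word exists, some policy has expected reward at least $\rho(1-t\eta^\Theta)$ at every time $t$.*
2. *Suppose that after every reward, given the past and given that the next $t$ transmissions fail, the next $t$ actions of a policy form a bad word with probability at least $q$. Then its expected total reward is at most $[q(1-\rho)^tc^{t+1}\eta^{\Theta-1}]^{-1}$.*

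*Proof.* Run a fixed word of instructions after a correct guess. After $i$ instructions, let $v_i(y)$ be the value of register $y$, and let $\mu_i(y)$ be the probability that the process is at $y$. By induction on $i$,
$$c^{i+1}\eta^{v_i(y)}\le\mu_i(y)\le\eta^{v_i(y)} .$$
If all tests of the next instruction succeed, it sends mass at most $\eta^\Theta$ to $\bot$. If one fails, it sends mass at least $c^{i+2}\eta^{\Theta-1}$.

For part 1, guess the bit whenever the state is received. Otherwise play the safe word, restarting it after each guess. Given the pattern of receptions, each step enters $\bot$ with probability at most $\eta^\Theta$. Each reception outside $\bot$ pays 1, which proves the claim.

For part 2, condition on the $t$ losses. The word played is then independent of the randomness that drives the transitions. Suppose it is bad, and consider its first guess or failed test. A guess is wrong with probability $1/2$, and a failed test was treated above. In both cases, the process is absorbed before the next reward with probability at least $c^{t+1}\eta^{\Theta-1}$. So each reward is the last one with conditional probability at least $q(1-\rho)^tc^{t+1}\eta^{\Theta-1}$. ∎

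### C.2 Proof of Theorem 9

Call a machine *$N$-slow* if it has an infinite safe word, and if every such word contains a distinguished instruction `finish`, but never among its first $N$ letters.

Consider an $N$-slow machine and a controller with at most $N$ memory states. For each memory state, choose a most likely pair of action and next memory state, given a lost transmission. This pair has probability at least $1/(N|\mathcal A|)$.

Following these pairs from any memory state produces an infinite word. Every letter that occurs in it already occurs among its first $N$ letters, so the word is bad. Over all controllers with at most $N$ memory states, only finitely many words arise in this way. Hence there is a $t$, independent of $\eta$, $\beta$ and the controller, such that all their prefixes of length $t$ are bad.

Apply Lemma 13 with $q=(N|\mathcal A|)^{-t}$. There is a constant $C$, depending only on the machine, $N$ and $\rho$, such that every such controller $\pi$ satisfies
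$$(1-\beta)\varphi(s_0)\ge\rho-\frac{\eta^\Theta}{1-\beta},\qquad(1-\beta)\varphi^\pi(s_0)\le\frac{C(1-\beta)}{\eta^{\Theta-1}}. \tag{12}$$

**Part 1.** We use a binary counter. It has $k$ pairs of registers $(y_i,\bar y_i)$, each initially $(0,1)$. Instruction $i$ tests that $y_1,\dots,y_{i-1},\bar y_i\ge1$. It sets pair $i$ to $(1,0)$ and all lower pairs to $(0,1)$. The instruction `finish` tests that all $y_i\ge1$ and restores the initial values.

The unique infinite safe word first uses `finish` as its $2^k$-th letter, so the machine is $(2^k-1)$-slow. Here $\nu=2k$ and $\Theta=1$. Take $\eta=0$, so that every positive transition probability is at least $c/2=1/(4k+4)$. Let $\beta\to1$ in (12).

**Part 2.** We use nested counters whose range is squared at each level, an idea due to Lipton (1976). Let $R_0=1$ and $R_{i+1}=(R_i+1)^2$, so that $R_k\ge2^{2^k}$. For $0\le i\le k$, there is a pair of registers $(y_i,y_i')$, initially $(R_i,0)$. A last register $y_*$ is initially 0.

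A *tick of level $i$* does the following.

- It tests $y_i\ge R_i$ and sets $(y_i,y_i')\leftarrow(y_i',0)$.
- It restores all lower pairs to their initial values.
- If $i<k$, it adds 1 to one register of pair $i+1$, and adds $R_i+1$ to one register of that pair. The four choices are four different instructions.
- If $i=k$, it adds 1 to $y_*$.

The instruction `finish` has level $k+1$. It tests $y_*\ge R_k$ and restores all initial values. Thus $\nu=2k+3$ and $\Theta=R_k$, and the IOMDP has $4k+9$ states and $4k+4$ actions.

An *$i$-phase* is a maximal stretch of instructions of level at most $i$. It starts with pairs $0,\dots,i$ at their initial values.

*In a safe word, an $i$-phase is finite and has at most $R_i$ ticks of level $i$.* We argue by induction on $i$. Before each such tick, the total amount added to pair $i$ since the previous such tick, or since the start of the phase, is at most
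$$R_{i-1}(R_{i-1}+2)=R_i-1 .$$
For $i=0$ the amount is $0=R_0-1$. Suppose the pair started this stretch at $(v,0)$. The test requires that at least $R_i-v$ was added to $y_i$, so $y_i'\le v-1$. Thus $v$ starts at $R_i$, drops by at least one at each tick, and stays nonnegative. The phase consists of at most $R_i$ such ticks separated by finite phases of lower level, which proves the claim.

It follows that every infinite safe word contains `finish`. Its test ensures that at least $R_k$ letters precede its first occurrence.

*There is a safe $i$-phase with exactly $R_i$ ticks of level $i$, for any prescribed choices at these ticks.* For $i=0$, use one tick. For $i\ge1$, suppose that pair $i$ is $(v,0)$ with $1\le v\le R_i$. Write
$$R_i-v=a+a'(R_{i-1}+1),\qquad0\le a,a'\le R_{i-1}.$$
By induction, run an $(i-1)$-phase that gives $a$ of the small increments and $a'$ of the large ones to $y_i$, and the rest to $y_i'$. The pair becomes $(R_i,v-1)$. A tick of level $i$ is now safe. It produces $(v-1,0)$ and restores the lower pairs. Repeat this $R_i$ times.

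A full $k$-phase followed by `finish` can be repeated forever, so the machine is $2^{2^k}$-slow. Take $1-\beta=\eta^{\Theta-1/2}$ and let $\eta\downarrow0$. Both error terms in (12) are $O(\eta^{1/2})$. ∎

## Appendix D

### D.1 Proof of Theorem 11

We use three facts about finite average-reward MDPs (Puterman, 1994, Chapters 8 and 9).

- A stationary deterministic policy is optimal from all states.
- No action increases the optimal gain in expectation, and the actions of such a policy preserve it.
- In a communicating MDP, the optimal gain is constant and the optimality equation has a solution.

A tree policy that extends a scheme and keeps its classes closed has the same kernel as some randomized stationary adversary. Its rewards are at least the truncated ones. This proves the policy statement and the inequality $g_L\le g$.

For the other inequality, fix $\varepsilon>0$. Let $\mathcal M$ be the finite MDP with kernel $\bar K$ and rewards $\bar R$, whose actions are the looped words up to the depth given by Corollary 7. Its optimal gain $g'$ satisfies $g'\ge g-\varepsilon\mathbf 1$.

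If $w$ is an action of $\mathcal M$, so is the word $w'$ obtained by deleting its first letter. By (7),
$$\bar K(s,w)=\rho\,\mathbf b_1+(1-\rho)\sum_j\mathbf b_1(j)\bar K(j,w'). \tag{13}$$
Say that $w$ gives an *edge* $s\to j$ if $\mathbf b_1(j)>0$. In that case, the first term of the series for $\bar K(s,w)$ puts mass at least $\rho p_0$ on $j$.

Let $\pi$ be an optimal stationary deterministic policy of $\mathcal M$. Its recurrent classes will be the classes of our scheme. Let $\mathcal X_0$ be their union, and put $B=n(\rho p_0)^{-n}$.

**Words inside a class.** For a class $\mathcal C$, restrict $\mathcal M$ to the states of $\mathcal C$ and the actions that stay in $\mathcal C$. The restricted MDP is communicating, because it contains $\pi$. Its gain $g_{\mathcal C}\le1$ is at least the value of $g'$ on $\mathcal C$. Choose $\psi$ with minimum 0 such that
$$g_{\mathcal C}+\psi(s)=\max_w\{\bar R(s,w)+\bar K(s,w)\psi\},\qquad s\in\mathcal C,$$
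where $w$ ranges over the allowed actions. Let $w_s$ be a maximizer.

Along an edge $s\to j$ of an allowed action, we have $\rho p_0\psi(j)\le\psi(s)+1$. By (13), the shifted word $w'$ is allowed at $j$. Repeating this observation shows that every transition of the restricted MDP can be realized by a path of such edges. Hence every state of $\mathcal C$ is within $n-1$ edges of a minimizer of $\psi$, and $\psi\le B$.

**Words outside the classes.** Call $w$ *conserving* at $s$ if $\bar K(s,w)g'=g'(s)$. We claim that $\mathcal X_0$ can be reached from every state along edges of conserving words.

Suppose not. Among the states from which this fails, let $\mathcal Y$ consist of those with the largest value of $g'$, say $c$. Let $w$ be conserving at $s\in\mathcal Y$. The claim also fails at every state in the support of $\mathbf b_1$. So (13) gives
$$c=\bar K(s,w)g'\le\mathbf b_1g'\le c .$$
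Equality forces $\mathbf b_1$ to be supported in $\mathcal Y$, and forces $w'$ to be conserving on that support. By induction, every $\mathbf b_t$ is supported in $\mathcal Y$. Thus $\mathcal Y$ is closed under $\pi$ and contains a recurrent class, which is a contradiction.

For each $s\notin\mathcal X_0$, choose a conserving word $w_s$ with an edge that decreases the distance to $\mathcal X_0$ in this graph.

**The scheme.** Let $u_s$ consist of the first $L$ letters of $w_s$, and put $\sigma=(1-\rho)^L$. Fix a stationary adversary, with resulting kernel $\hat K$ and rewards $\hat R$. Each row of $\hat K$ is obtained from $\bar K(s,w_s)$ by relocating mass $\sigma$, and $\hat R(s)\ge\bar R(s,w_s)-\sigma$.

Each class $\mathcal C$ is closed under $\hat K$. On it,
$$\hat R+\hat K\psi\ge g_{\mathcal C}+\psi-\sigma(1+B),$$
so the average reward from $\mathcal C$ is at least $g_{\mathcal C}-\sigma(1+B)$.

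Outside $\mathcal X_0$, we have $\hat Kg'\ge g'-\sigma$. From every state, the chain enters $\mathcal X_0$ within $n$ steps with probability at least $(\rho p_0)^n$. Its mean entrance time is therefore at most $B$. By optional stopping, the expected value of $g'$ at entrance is at least $g'(s)-\sigma B$.

Altogether, $g_L(s)\ge g'(s)-(2B+1)\sigma\ge g(s)-\varepsilon-3B\sigma$. Let $\varepsilon\to0$. ∎

### D.2 Proof of Theorem 12

By Theorem 11, it suffices to compute $g_L(s)$ for
$$L=\Big\lceil\frac1\rho\ln\frac{3n(\rho p_0)^{-n}}\varepsilon\Big\rceil,$$
where we may assume $\varepsilon<1$. This depth is polynomial in the input length, so all candidate schemes can be enumerated in polynomial space.

A word $u_s$ has the required extension exactly when it can be continued for $2^n$ more steps with all supports inside its class. Indeed, some support then repeats, and the segment between the repetitions can be looped. This condition can be checked in nondeterministic polynomial space, and hence in polynomial space by Savitch's theorem. The adversary's MDP has entries of polynomial length and is solved by linear programming. This proves the upper bound.

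For hardness, take an input of a deterministic polynomial-space Turing machine that always halts. We build a register machine as in Appendix C. It has a $0/1$ register for each pair (cell, symbol) and for each pair (head position, control state). The initial values encode the initial configuration.

For each head position, nonhalting control state and scanned symbol, one instruction tests the two corresponding registers and performs the transition by constant assignments. For each head position, one further instruction tests for the accepting state and changes nothing. An infinite safe word exists exactly when the input is accepted.

Form the IOMDP with $\Theta=1$ and $\eta=0$. It has polynomial size. If the input is accepted, part 1 of Lemma 13 gives $g(s_0)\ge\rho$. Otherwise, all action words of some length $t$ are bad. Part 2, with $q=1$, then bounds the expected total reward of every policy, so $g(s_0)=0$. ∎
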